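# A direct proof of the minimum principle for singular state arcs under a constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider optimal control problems whose dynamics change with the sign of a switching function, which may vanish along whole subarcs. For solutions with finitely many subarcs that satisfy a constraint qualification, we give a short proof of the necessary conditions of Oberle and Rosendahl (2008), with nontrivial multipliers. No maximum principle is quoted. Two conclusions need amendment. The adjoint variable may jump at an endpoint that lies on the switching surface. On singular subarcs, and for control-dependent switching functions, we obtain minimality over the whole control region only under additional convexity or regularity assumptions. Examples show that none of these amendments, nor the constraint qualification, can simply be omitted.

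**Keywords:** nonsmooth optimal control, minimum principle, singular state subarcs, needle variations.

## 1. Introduction

The subject of this paper is a control system with three smooth right-hand sides, selected by the sign of a switching function $S$. Oberle and Rosendahl (2008), cited below as OR, gave necessary optimality conditions for such systems. Their main result, Theorem 2, admits subarcs on which $S$ vanishes. Their Theorem 1 covers solutions without such subarcs.

The proof in OR maps all subarcs to one time interval and applies the minimum principle with mixed constraints of Hestenes (1966) to the resulting auxiliary problem. Dmitruk and Kaganovich (2008) treat hybrid systems by the same kind of reduction, and Barles, Briani and Trélat (2018) use it for arcs along an interface. These arguments leave the variational work to the principle that they quote. Moreover, the auxiliary problem in OR omits the sign conditions on $S$, so the given solution need not be optimal for it. Bayen, Bouali and Bourdin (2024) identified this obstacle to the reduction and overcame it for transversal crossings.

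Here we work in the original problem. We insert short arcs into the solution and recover the lost time by shortening the rest uniformly. The resulting inequality says that the Hamiltonian is nowhere below its own time average. This gives the minimum condition, the constancy of the Hamiltonian and its continuity at junctions all at once. The only tools are the implicit function theorem, differentiable dependence for ordinary differential equations, and separation in finite dimensions. One argument covers both orders of $S$ and any finite sequence of subarcs.

Most ingredients are classical. Inserting arcs is the $v$-change of time of Dubovitskii and Milyutin (1965); see Dmitruk and Osmolovskii (2016, Remark 4) and Dmitruk (2023). The cone argument goes back to Pontryagin et al. (1962). Solving a mixed constraint for a control component is also standard, see Hestenes (1966). Our contribution is to combine them with the averaging argument and with a feedback that preserves the sign of $S$ at tangential junctions.

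We must be precise about what is proved. As printed, the theorems of OR do not exclude zero multipliers, which satisfy all their conditions if "argmin" denotes the set of minimizers. Once zero multipliers are excluded, the theorems are false under the printed hypotheses alone. We therefore prove a corrected statement. It contains all their conditions, with nontrivial multipliers, subject to three changes:

1. The order condition must involve a control component that is not at a bound. It is also imposed where a regular subarc meets $S=0$ tangentially.
2. The adjoint variable may jump at an endpoint that lies on the switching surface.
3. On singular subarcs, and for order zero, minimality over the whole control region is proved under convexity or under a precise, stronger form of the regularity assumptions of OR.

Section 2 contains the main proof. Section 3 treats minimality over the whole control region. Section 4 gives a counterexample for each change.

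## 2. Nonsmooth optimal control problems, necessary conditions

**Problem (P)** Minimize $g(x(b))$ over all absolutely continuous $x:[a,b]\to\mathbb R^n$ and piecewise continuous $u:[a,b]\to\mathbb R^m$ with

$$x'=f(x,u)\ \text{ a.e.},\qquad r(x(a),x(b))=0,\qquad u(t)\in U:=\prod_i[u_{i,\min},u_{i,\max}], \tag{1}$$

where

$$f(x,u)=\begin{cases}f_1(x,u),&S(x,u)<0,\\ f_s(x,u),&S(x,u)=0,\\ f_2(x,u),&S(x,u)>0.\end{cases} \tag{2}$$

The functions $g$, $f_k$ and $r:\mathbb R^{2n}\to\mathbb R^\ell$ are $C^1$, the function $S$ is $C^2$, and $u_{i,\min}<u_{i,\max}$. Piecewise continuity includes the existence of one-sided limits. We fix a solution $(x^0,u^0)$ and write $[t]$ for evaluation along it.

We write $p=0$ if $S$ depends on $u$, and $p>0$ if $S=S(x)$. For $k\in\{1,2,s\}$ put

$$G_k:=\begin{cases}S,&p=0,\\ S_xf_k,&p>0.\end{cases} \tag{3}$$

For orders zero and one, $G_s$ is the function $S^{(p)}$ of OR.

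**Structure Condition (S)** There is a grid $a=t_0<\dots<t_{q+1}=b$ such that $S[t]$ is negative throughout, positive throughout, or identically zero on each open subinterval. The subarc then has *type* $k=1$, $2$ or $s$, respectively. Types $1$ and $2$ are *regular*, and type $s$ is *singular*.

Call $(x,u)\in\mathbb R^n\times U$ *$k$-qualified* if, for some $i$,

$$u_{i,\min}<u_i<u_{i,\max},\qquad \partial_{u_i}G_k(x,u)\ne0. \tag{4}$$

Call a time $t$ in a closed subarc of type $k$ *critical* if $S[t]=G_k[t]=0$. At the ends of the subarc and at jumps of $u^0$, each one-sided limit from within the subarc is considered separately.

**Constraint Qualification (Q)** At each critical time of a subarc of type $k$, the point $(x^0(t),u^0(t))$ is $k$-qualified.

On a singular subarc every time is critical, and (Q) is the order condition of OR with the control bounds taken into account. On a regular subarc, (Q) requires nothing at transversal ends ($p>0$), or where the limit of $S[t]$ is nonzero.

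On a subarc of type $k$, the extended Hamiltonian is

$$\mathcal H(x,u,\lambda,\mu):=\lambda^{\mathrm T}f_k(x,u)+\mu\,G_k(x,u). \tag{5}$$

For $p=0$ let $J:=\emptyset$. For $p>0$ let $J$ consist of those $j\in\{0,\dots,q+1\}$ for which $S[t_j]=0$ and $t_j$ is not the right end of a singular subarc.

Finally, let $V(t)$ be the set of $v\in U$ such that either

- $S(x^0(t),v)\ne0$, or
- $S=G_s=0$ at $(x^0(t),v)$, and this point is $s$-qualified.

By (Q), $u^0(t)\in V(t)$ for all but finitely many $t$.

**THEOREM 1** *Let $(x^0,u^0)$ solve (P) and satisfy (S) and (Q). Then there are multipliers $\nu_0\in\{0,1\}$, $\nu\in\mathbb R^\ell$, $\kappa\in\mathbb R^J$, not all zero, a piecewise $C^1$ function $\lambda$, a piecewise continuous function $\mu$ and a constant $c$ such that, for $t$ outside a finite set,*

$$\lambda'(t)=-\nabla_x\mathcal H[t], \tag{6a}$$

$$\lambda(t)^{\mathrm T}f(x^0(t),v)\ \ge\ \mathcal H[t]=c\qquad(v\in V(t)), \tag{6b}$$

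$$\mathcal H_u[t]\,(v-u^0(t))\ge0\qquad(v\in U), \tag{6c}$$

$$\mu(t)\,S[t]=0, \tag{6d}$$

$$\lambda(a)=-\nabla_{x(a)}(\nu^{\mathrm T}r), \tag{6e}$$

$$\lambda(b)=\nabla_{x(b)}(\nu_0g+\nu^{\mathrm T}r), \tag{6f}$$

$$\lambda(t_j^+)=\lambda(t_j^-)+\kappa_j\nabla S(x^0(t_j))\qquad(j\in J). \tag{6g}$$

*Here $\lambda(a^-):=\lambda(a)$ and $\lambda(b^+):=\lambda(b)$, and $\lambda$ has no jumps other than (6g). In particular, (6b) gives $\mathcal H[t_j^+]=\mathcal H[t_j^-]$ for $j=1,\dots,q$.*

*Proof.* **Step 1: Feedback.** Near a $k$-qualified point, the implicit function theorem gives a $C^1$ map $W(y;x,u)$ that alters only the component $u_i$ in (4), keeps it strictly within its bounds, and satisfies

$$G_k(y,W(y;x,u))=G_k(x,u),\qquad W(x;x,u)=u. \tag{7}$$

Cut $[a,b]$ at the grid points and at the jumps of $u^0$. The critical times in each closed piece form a compact set. By (Q), we can therefore subdivide into finitely many closed *cells* of two kinds:

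- A *plain cell* has no critical time. There we set $\omega(t,y):=u^0(t)$.
- On a *feedback cell* a single map $W$ is available. There we set $\omega(t,y):=W(y;x^0(t),u^0(t))$.

Put $F(t,y):=f_k(y,\omega(t,y))$. On each cell, $F$ and $F_y$ are continuous for $y$ near $x^0(t)$, and $x^0$ solves $y'=F(t,y)$.

**Step 2: Variations.** A *needle* is a pair $(\tau,v)$ with $\tau$ interior to a cell and $v\in V(\tau)$. Let $k'$ be the index selected by (2) at $(x^0(\tau),v)$. Put $w(y):=v$ if $k'\neq s$, and $w(y):=W(y;x^0(\tau),v)$ if $k'=s$. The needle carries the $C^1$ vector field $f_{k'}(y,w(y))$, whose value at $x^0(\tau)$ is $f(x^0(\tau),v)$.

Take a finite list of needles $(\tau_h,v_h)$, $h=1,\dots,N$. For small $(\xi,\theta)\in\mathbb R^n\times\mathbb R^N$, solve

$$y'=\rho\,F(t,y),\qquad y(a)=x^0(a)+\xi,\qquad \rho:=1-\frac{\sum_h\theta_h}{b-a}, \tag{8}$$

pausing at each $\tau_h$ to follow the field of that needle for the time $\theta_h$. Needles with equal $\tau_h$ are taken in the order listed. Since $y$ is obtained by composing finitely many flows, the map $E=(E_0,E_1)$ given by

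$$E_0(\xi,\theta):=g(y(b)),\qquad E_1(\xi,\theta):=\Big(r(y(a),y(b)),\ \big(-S(y(t_j))\big)_{j\in J}\Big)$$

is $C^1$ near $0$. It takes values in $\mathbb R^d$, where $d=1+\ell+|J|$, and $E_1(0)=0$.

For $\theta\ge0$, multiply the duration of each piece of (8) by $\rho$, so that its velocity becomes $F$. Lay these pieces and the needles end to end. The total duration is $\rho(b-a)+\sum_h\theta_h=b-a$. We obtain a process on $[a,b]$ with a piecewise continuous control in $U$.

**Step 3: Admissibility.** We claim that this process is admissible if $(\xi,\theta)$ is small, $\theta\ge0$ and $E_1(\xi,\theta)=0$. We need only check that (2) selects the right-hand sides that were used.

Let $p=0$. On feedback cells, and on needles with $k'=s$, the function $S$ keeps its unperturbed value by (7). On all other cells and needles that value is bounded away from zero, so its sign persists.

Let $p>0$. On a singular subarc, including its needles, (7) gives $G_s=0$, so $S(y)$ is constant there. By $E_1=0$ and induction on $j$, the function $S(y)$ vanishes on every singular subarc and at every $t_j$ with $S[t_j]=0$.

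Suppose that such a $t_j$ is an end of a regular subarc. Fix a short one-sided neighbourhood of $t_j$ in this subarc, within one cell and free of needles. There

$$\tfrac{d}{dt}S(y)=\rho\,G_k(y,\omega(t,y)),\qquad \tfrac{d}{dt}S[t]=G_k[t].$$

On a feedback cell, (7) yields $S(y(t))=\rho S[t]$. On a plain cell $G_k[t_j]\ne0$, so both derivatives have the same strict sign. In either case $S(y(t))$ has the sign of $S[t]$. On the rest of the regular subarc $S[t]$ is bounded away from zero, and the sign persists, also along the needles. This proves the claim.

**Step 4: The derivative of $E$.** For any $\pi=(\nu_0,\nu,\kappa)\in\mathbb R^d$, define $\lambda$ backwards from (6f) by $\lambda'=-F_y[t]^{\mathrm T}\lambda$ and the jumps (6g). Put

$$c:=\frac1{b-a}\int_a^b\lambda(t)^{\mathrm T}f[t]\,dt.$$

The derivative $\eta$ of $y$ at $0$ in the direction $(\xi,\theta)$ satisfies

$$\eta'=F_y[t]\,\eta-\frac{\sum_h\theta_h}{b-a}\,f[t],\qquad\eta(a)=\xi,$$

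and it jumps by $\theta_hf(x^0(\tau_h),v_h)$ at needle $h$. Integrating $(\lambda^{\mathrm T}\eta)'$ and adding the jumps gives

$$\lambda(b)^{\mathrm T}\eta(b)-\lambda(a)^{\mathrm T}\xi=\sum_h\theta_h\big(\lambda(\tau_h)^{\mathrm T}f(x^0(\tau_h),v_h)-c\big)+\sum_{j\in J}\kappa_jS_x[t_j]\,\eta(t_j).$$

By (6f) and the definition of $E$, this means

$$\pi^{\mathrm T}E'(0)(\xi,\theta)=\big(\lambda(a)+\nabla_{x(a)}(\nu^{\mathrm T}r)\big)^{\mathrm T}\xi+\sum_h\theta_h\big(\lambda(\tau_h)^{\mathrm T}f(x^0(\tau_h),v_h)-c\big). \tag{9}$$

Since $\pi$ is arbitrary, the columns of $E'(0)$ belonging to $\xi$, or to a given needle, do not depend on the rest of the list.

**Step 5: Separation.** Let $e_0=(1,0,\dots,0)\in\mathbb R^d$. Taken over all finite lists, the vectors

$$E'(0)(\xi,\theta)+\sigma e_0,\qquad \xi\in\mathbb R^n,\quad\theta\ge0,\quad\sigma\ge0, \tag{10}$$

form a convex cone $K$, because lists can be merged.

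Suppose that $K=\mathbb R^d$. Then one list produces all the coordinate vectors and their negatives, and hence all of $\mathbb R^d$. For this list $E_1'(0)$ is onto. Write $-e_0-E'(0)(0,\mathbf 1)$ in the form (10), where $\mathbf 1=(1,\dots,1)$. Then $z:=(\xi,\theta+\mathbf 1)$ satisfies

$$E_0'(0)z<0,\qquad E_1'(0)z=0.$$

By the implicit function theorem there is a curve $\varepsilon z+o(\varepsilon)$ on which $E_1=0$. For small $\varepsilon>0$ all its needle lengths are positive, and $E_0<E_0(0)$. By Step 3, this contradicts optimality.

Hence $K$ lies in a half-space $\{\zeta:\pi^{\mathrm T}\zeta\ge0\}$ with $\pi\ne0$. As $e_0\in K$, we can scale $\pi$ so that $\nu_0\in\{0,1\}$. Now (9) gives (6e) and

$$\lambda(t)^{\mathrm T}f(x^0(t),v)\ge c\qquad\text{for every needle }(t,v). \tag{11}$$

Take $v=u^0(t)$. The piecewise continuous function $\lambda^{\mathrm T}f[t]$ is then nowhere below its mean $c$ inside the cells. It therefore equals $c$ there.

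**Step 6: The multiplier $\mu$.** Set $\mu:=0$ on plain cells. On feedback cells set

$$\mu:=-\lambda^{\mathrm T}\partial_{u_i}f_k[t]\,/\,\partial_{u_i}G_k[t],$$

so that $\mathcal H_{u_i}[t]=0$. Differentiating (7) shows that $\lambda^{\mathrm T}F_y[t]=\mathcal H_x[t]$, which is (6a).

On a regular subarc, (11) makes $u^0(t)$ a local minimizer of $\lambda^{\mathrm T}f_k(x^0(t),\cdot)$ on $U$. On feedback cells the component $u_i^0(t)$ is not at a bound, so $\mu=0$ there too. This proves (6d), and (6c) on regular subarcs. It also shows that $\mu G_k[t]=0$ on all subarcs, so (6b) follows from Step 5.

On a singular subarc, let $v\in U$ and let $e_i$ be the $i$-th unit vector of $\mathbb R^m$. The implicit function theorem gives a $C^1$ curve

$$u^0(t)+\varepsilon(v-u^0(t))+\beta(\varepsilon)e_i,\qquad\beta(0)=0,$$

on which $G_s(x^0(t),\cdot)=0$. It lies in $V(t)$ for small $\varepsilon\ge0$, so $\mathcal H\ge c$ along it, with equality at $\varepsilon=0$. Differentiating and using $\mathcal H_{u_i}[t]=0$ gives (6c). ∎

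If the boundary conditions already force $S=0$ at an endpoint, its index can be deleted from $J$ without changing the proof.

If $J\subset\{1,\dots,q\}$ and $r'$ has rank $\ell$, then even $(\nu_0,\lambda)\ne0$. Indeed, (Q) implies $\nabla S(x^0(t_j))\ne0$ for $j\in J$. So $\nu_0=0$ and $\lambda\equiv0$ would give $\kappa=0$ and $\nu=0$.

When the control bounds are inactive, (Q) holds automatically in the circuit problem (D1) of OR, where $S_u=-1$. It also holds in their Zermelo problems, where $G_k=v_0\sin\Theta$. It fails at the final point of their order-two problem (D2), which ends tangentially on the surface.

## 3. Nonsmooth optimal control problems, the full minimum condition

Theorem 1 gives conditions (20a) and (20c)–(20g) of OR. Their remaining condition (20b) is

$$u^0(t)\ \text{ minimizes }\ \mathcal H(x^0(t),\cdot\,,\lambda(t),\mu(t))\ \text{ over } U. \tag{12}$$

OR assume that the Hamiltonians have unique minimizers for "suitable" arguments, which they do not specify. We use the following version at a given time $t$.

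**Minimum Condition (M)** For every $\alpha\in\mathbb R$, the function $\mathcal H(x^0(t),\cdot\,,\lambda(t),\alpha)$ has exactly one minimizer on $U$.

On singular subarcs we also extend the order condition from $u^0(t)$ to the competing controls.

**Order Condition (O′)** We have $\partial_uG_s(x^0(t),v)\ne0$ at each interior point $v$ of $U$ with $G_s(x^0(t),v)=0$.

**THEOREM 2** *In the situation of Theorem 1, let $t$ lie outside the finite exceptional set. Then (12) holds in each of the following cases:*

1. *The subarc is regular and $p>0$.*
2. *The function in (12) is convex.*
3. *The subarc is regular, $p=0$, and (M) holds.*
4. *The subarc is singular, and (M) and (O′) hold.*

*Proof.* Case 1 is (6b) with $V(t)=U$. Case 2 follows from (6c).

For the other cases write $\varphi:=\lambda(t)^{\mathrm T}f_k(x^0(t),\cdot)$, $G:=G_k(x^0(t),\cdot)$ and $\bar u:=u^0(t)$, so that $\varphi(\bar u)=c$. Let $v_\alpha$ minimize $\varphi+\alpha G$ on $U$. By compactness and uniqueness, $v_\alpha$ is continuous in $\alpha$. Since $\varphi$ is bounded, $G(v_\alpha)$ tends to $\min_UG$ as $\alpha\to+\infty$, and to $\max_UG$ as $\alpha\to-\infty$.

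*Case 3.* By symmetry assume $G(\bar u)<0$. By (6b), $\varphi\ge c$ wherever $G<0$. If (12) fails, then $\varphi(v_0)<c$, so $G(v_0)\ge0$. Hence some $\alpha>0$ has $G(\bar u)<G(v_\alpha)<0$. But then

$$\varphi(v_\alpha)\le c+\alpha\big(G(\bar u)-G(v_\alpha)\big)<c,$$

a contradiction.

*Case 4.* Here $G(\bar u)=0$, and $G$ takes both signs by (Q). Choose $A>0$ with $G(v_{-A})>0>G(v_A)$. Suppose that $v_\alpha\ne\bar u$ for all $\alpha$. Then

$$\varphi(v_\alpha)+\alpha G(v_\alpha)<c\qquad(|\alpha|\le A).$$

Contract the curve $v_\alpha$, $|\alpha|\le A$, slightly towards the centre of $U$. By compactness, all these strict inequalities persist. The new curve lies in the interior of $U$ and passes through a zero $v$ of $G$, where $\varphi(v)<c$. By (O′) we have $v\in V(t)$, contrary to (6b).

Thus $\bar u=v_\alpha$ for some $\alpha$. For the component $i$ in (4), both $\varphi+\alpha G$ and $\varphi+\mu(t)G$ have zero $u_i$-derivative at $\bar u$, the latter by (6c). Hence $\alpha=\mu(t)$. ∎

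## 4. Counterexamples

Each solution below satisfies (S) and the order condition of OR. An integral cost $\int L\,dt$ stands for an additional state that starts at zero. Its adjoint is the constant $\nu_0$, so it adds $\nu_0L$ to $\mathcal H$. In (E1)–(E3) the Hamiltonians are strictly convex in $u$ for $\nu_0=1$.

### 4.1. A tangential junction

**Problem (E1)** On $[0,2]$, with $U=[-1,1]$ and $S=x_1$, minimize $x_2(2)+\int u^2dt$ subject to $x_1(2)=1$ and

$$x'=(x_2,-1)\ \text{ if }x_1\le0,\qquad x'=(1,0)\ \text{ if }x_1>0.$$

Every admissible trajectory has $x_1=t-1$ on $[1,2]$ and $x_1\le0$ on $[0,1]$. Hence $x_2(2)=x_1'(1^-)\ge0$. So $u=0$, with $x=(-(1-t)^2/2,\,1-t)$ on $[0,1]$, is optimal.

The adjoint equation and its boundary conditions give $\lambda=0$ on $[0,1[$ and $\lambda=(\nu,\nu_0)$ on $]1,2]$. The jump condition gives $\nu_0=0$ and $\kappa_1=\nu$. Continuity of $\mathcal H$ then gives $\nu=0$.

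Thus (Q) cannot be dropped on regular subarcs. The auxiliary problem of OR is unbounded below in this example, since it allows any value of $x_2(1)$.

### 4.2. A control that touches its bound

**Problem (E2)** On $[-1,1]$, with $U=[0,2]$, $x'=(1,0)$, $x_1(-1)=-1$ and $S=u-x_1^2-x_2$, minimize

$$x_2(1)+x_2(1)^2+\int\big(S^2+\mathbf 1_{\{S\ne0\}}\big)\,dt.$$

The terminal cost is negative only if the constant $x_2$ lies in $]-1,0[$. In that case $S>0$ for $t^2<|x_2|$, and the integral is at least $2|x_2|^{1/2}>|x_2|$. So the singular arc $x_2=0$, $u=t^2$ is optimal. Along it $S_u=1$.

For $t\ne0$ the control is interior, so either of (6c) and (12) forces $\mu=0$. Then $\lambda$ is constant, with $\lambda(-1)=(-\nu,0)$ and $\lambda(1)=(0,\nu_0)$. All multipliers vanish. Thus the first requirement in (4) cannot be dropped.

### 4.3. An endpoint on the switching surface

**Problem (E3)** On $[0,1]$, with $U=[-1,1]$, $x'=1$, $S=x$ and free endpoints, minimize

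$$\tfrac12x(1)^2+\int\big(u^2+2\cdot\mathbf 1_{\{x<0\}}\big)\,dt.$$

For $u=0$ and $x(0)=\xi$, the cost is $\frac12(1+\xi)^2+2\min\{1,\max\{0,-\xi\}\}$. It is least at $\xi=0$, and (Q) holds there. We have $\lambda(0)=0$, while $\lambda=\nu_0$ on $]0,1]$. Nontrivial multipliers therefore require a jump at $t=0$.

### 4.4. Failure of the full minimum condition

**Problem (E4)** On $[0,1]$, with a scalar state, $x(0)=0$, $U=[-2,2]$ and $S=u$, minimize $x(1)$.

We use two choices of dynamics. In both, $f\ge0$, (Q) holds, each $f_k$ has a unique minimizer on $U$, and nontrivial multipliers have $\lambda\equiv\nu_0=1$.

- Let $f_1=(1+u)^2(1-u)$ and $f_s=f_2=1+u^2$. The regular arc $u=-1$ is optimal. Condition (12) fails because $f_1(2)<f_1(-1)$.
- Let $f_1=f_2=1+u^2$ and $f_s=-u^3$. The singular arc $u=0$ is optimal and satisfies (O′). But $0$ minimizes $-u^3+\mu u$ on $U$ for no $\mu$.

So in cases 3 and 4 of Theorem 2, (M) cannot be replaced by uniqueness at $\alpha=\mu(t)$ alone. The last example shows that (O′) cannot be dropped either.

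**Problem (E5)** Let $U=[-2,3]$ and $\gamma(u):=(2-u)u^3$. Define a smooth function $\Gamma$ by $\Gamma(0,u):=\gamma(u)$ and

$$\Gamma(y,u):=(2-u)\big(u^3-3e^{-2/y^2}u-3e^{-3/y^2}\sin(1/y)\big)\qquad(y\ne0).$$

Let $\chi$ be smooth, with $\chi(u)=0$ for $u\le3/2$ and $0<\chi(u)\le1$ otherwise. With $S=x_1$ and $x_2(0)=0$, minimize $\int_0^1L\,dt$, where

$$(x_1',x_2',L)=\begin{cases}\big(\Gamma(x_2,u),\ 2-u,\ \gamma(u)^2+\chi(u)\big),&x_1=0,\\ \big(\operatorname{sign}x_1,\ 0,\ 2+u^2\big),&x_1\ne0.\end{cases}$$

A trajectory can lie on the surface only during an initial interval, and there $\Gamma(x_2,u)=0$. For small $y$, the zeros of $\Gamma(y,\cdot)$ are $2$ and points near $0$.

Consider an interval on the surface where $u$ is continuous and $x_2$ starts at $0$. One possibility is $u\equiv2$, $x_2\equiv0$. Otherwise $x_2$ initially increases strictly, and $w:=ue^{1/y^2}$ is a continuous function of $y=x_2\in\,]0,\delta[$ with

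$$w^3-3w=3\sin(1/y).$$

This is impossible. While the right-hand side runs monotonically from $-3$ to $3$, the function $w$ would be injective, hence monotone. Then $w^3-3w$ would be monotone on $[-2,2]$, which it is not.

Hence $u=2$ on the surface. Since $L\ge2>\chi(2)$ off the surface, $x\equiv0$, $u\equiv2$ is optimal. It satisfies (Q).

The adjoint conditions give $\lambda=0$ and $\nu=\kappa_0=0$, so $\nu_0=1$ and $\mathcal H=\gamma^2+\alpha\gamma+\chi$. Since $\gamma$ maps $[-2,3/2]$ bijectively onto $\gamma(U)$, (M) holds. Yet for every $\alpha$ the value of $\mathcal H$ at $u=0$ is smaller than at $u=2$. So (12) fails.

## 5. Conclusions

Under (S) and (Q), the adjoint, boundary and junction conditions for regular and singular subarcs follow, with nontrivial multipliers, from the identity (9) and one separation argument. The same argument gives the minimum condition over $V(t)$. Theorem 2 extends it to the whole control region under convexity or the stated regularity assumptions. The examples show that the printed hypotheses of Oberle and Rosendahl alone do not suffice for these conclusions.

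## References

Barles, G., Briani, A. and Trélat, E. (2018) Value function for regional control problems via dynamic programming and Pontryagin maximum principle. *Mathematical Control and Related Fields* **8**. arXiv:1605.04079.

Bayen, T., Bouali, A. and Bourdin, L. (2024) The hybrid maximum principle for optimal control problems with spatially heterogeneous dynamics is a consequence of a Pontryagin maximum principle for $L^1_\square$-local solutions. *SIAM Journal on Control and Optimization* **62**. Preprint hal-03985420.

Dmitruk, A.V. (2023) Variations of $v$-change of time in an optimal control problem with state and mixed constraints. *Izvestiya: Mathematics* **87**, 726–767.

Dmitruk, A.V. and Kaganovich, A.M. (2008) The hybrid maximum principle is a consequence of Pontryagin maximum principle. *Systems & Control Letters* **57**, 964–970.

Dmitruk, A.V. and Osmolovskii, N.P. (2016) On the proof of Pontryagin's maximum principle by means of needle variations. *Journal of Mathematical Sciences* **218**, 581–598. arXiv:1412.2363.

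Dubovitskii, A.Ya. and Milyutin, A.A. (1965) Extremum problems in the presence of restrictions. *USSR Computational Mathematics and Mathematical Physics* **5** (3), 1–80.

Hestenes, M.R. (1966) *Calculus of Variations and Optimal Control Theory.* Wiley, New York.

Oberle, H.J. and Rosendahl, R. (2008) On singular arcs in nonsmooth optimal control. *Control and Cybernetics* **37** (2).

Pontryagin, L.S., Boltyanskii, V.G., Gamkrelidze, R.V. and Mishchenko, E.F. (1962) *The Mathematical Theory of Optimal Processes.* Interscience, New York.
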